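# Line Shading and the Value of Bluffing in Spread Betting Markets with Biased Bettors

Claude

*Autonomous unpublished manuscript*

We study a spread betting market with a biased crowd. The market maker would like to quote a line away from the median of the event outcome, but an anonymous informed bettor stands ready to take every mispriced bet, and she does not know which of two medians is correct. We show that her optimal regret over $T$ bets has three regimes, separated by explicit thresholds on the bias: at most logarithmic, then of order $\sqrt T$, then linear. In the middle regime we find the exact constant and attain it with a *margin policy*, which deliberately makes the informed bettor bluff. This feature is unavoidable. Bluff-proof policies have a strictly larger constant, and policies under which he never takes a losing bet have regret $\Omega(\sqrt{T\log T})$. For any finite family of medians and biases, we determine the optimal regret up to $O(\sqrt T)$.

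*Key words:* spread betting market, market making, biased bettors, market manipulation, sequential learning, dynamic contracts

---

## 1. Introduction

### 1.1. Background and Overview

Birge, Feng, Keskin and Schultz (2021), hereafter BFKS, model a market maker ("she") who learns the median of an event outcome from anonymous bets. The bets come from a crowd of myopic bettors and from one informed bettor ("he"), who may bluff, that is, bet against his own information. BFKS show that bluffing defeats Bayesian policies when the commission is small. They then construct an inertial policy that removes the incentive to bluff and has logarithmic regret.

The crowd in that model is unbiased, so the median is both the most profitable line and a line at which the informed bettor stays out. Real crowds have systematic biases, and Levitt (2004) finds that bookmakers exploit them by *shading* the line away from the median. He also notes that knowledgeable bettors limit this practice. Indeed, a fixed line shaded past the informed bettor's break-even point loses money, because he then takes every bet.

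A market maker who moves her line may be able to do better. We ask three questions.

1. Can she shade past the break-even point without being able to identify the informed bettor?
2. Can she do so when she does not know the median?
3. Should she still try to prevent bluffing?

### 1.2. Summary of Results and Main Contributions

Let $b$ be the crowd's bias, and let $w$ be the mispricing at which an informed bet just covers the commission. Regret is measured against a clairvoyant who shades optimally and faces only the crowd. For an explicit threshold $\bar b>2w$, the optimal regret is as follows (Theorem 4).

| Bias | Optimal regret |
|---|---|
| $0\le b\le 2w$ | $O(\log T)$ |
| $2w<b<\bar b$ | $(K+o(1))\sqrt T$, with $K$ in closed form |
| $b=\bar b$ | $\Theta(\sqrt T)$ |
| $b>\bar b$ | $\rho T+O(\sqrt T)$, with $\rho>0$ the value of a linear program |

The first row extends the guarantee of BFKS. Beyond it, bluff-proofing is the wrong goal. In the square-root regime, every asymptotically optimal policy makes the informed bettor bluff $\Theta(\sqrt T)$ times, and we determine the constant (Theorem 1). Our margin policy uses his bluffs as deposits into an account, and the account keeps him away from the shaded line (Theorem 2).

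We also solve the problem to within $O(\sqrt T)$ when both the median and the bias are unknown (Theorem 3). This yields markets in which regret is linear without the informed bettor and $O(\sqrt T)$ with him (Corollary 2).

### 1.3. Literature Review

**Spread betting markets.** The closest work is BFKS, who mention that a known bias could be added to their model but do not analyze it. Static accounts of the bookmaker's profit from bias include Levitt (2004) and Dmochowski (2026). Shin (1991) studies static odds against insiders. Zhu et al. (2024) learn profit-maximizing odds online from Kelly bettors, who do not act to influence later prices.

**Dynamic contracts.** Statistical reviews of an agent go back to Radner (1981), and promised-utility accounts to Spear and Srivastava (1987). Our account responds to order flow much as the one in DeMarzo and Sannikov (2006) responds to cash flow. Square-root losses occur in related problems (Chassang 2013, Hörner and Takahashi 2016, Blanchard and Jaillet 2024). Here all payments must be made through anonymous bets, whose value depends on the agent's private information. This restriction produces the thresholds, the exact constant and the role of bluffing.

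**Repeated games with incomplete information.** The program in Theorem 3 follows the pattern of Hart (1985) and Shalev (1994), who combine incentive constraints with punishments based on Blackwell (1956). Our version accommodates hidden actions and holds to within $O(\sqrt T)$ for every best response. The proof of Lemma 1 uses the defensive forecasting idea of Vovk et al. (2005).

## 2. Problem Formulation

### 2.1. Universal Notations

We write $z^+=\max\{z,0\}$ and $z^-=(-z)^+$. The variable $\mathcal N$ is standard normal. The letter $C$ denotes a positive constant that does not depend on $T$ and may change from line to line.

### 2.2. Spread Betting Market

**Organization of the market.** Under hypothesis $H_i$, $i\in\{0,1\}$, the event outcome is $X=m_i+\epsilon$, where $\delta:=m_1-m_0>0$ and $\epsilon$ has a known c.d.f. $F_\epsilon$. In period $t=1,\dots,T$, the market maker quotes a line $s_t$ from a compact interval $\mathcal S$ and receives one bet $d_t\in\{-1,+1\}$. The bet pays $1-c$ if $(X-s_t)d_t>0$ and $-1$ otherwise, where $c\in(0,1)$ is the commission rate. Put
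$$\chi=2F_\epsilon-1,\qquad \gamma=\frac{c}{2-c},\qquad w=\chi^{-1}(\gamma),\qquad x_i(s)=\chi(m_i-s).$$
We measure money in units of $1-c/2$. Under $H_i$, a bet $d$ at line $s$ is then worth $d\,x_i(s)-\gamma$ to the bettor.

**Myopic bettors.** A myopic bettor draws an independent copy of $X+b$ and bets $+1$ exactly when it exceeds the line. His mean bet is
$$y_i(s)=\chi(m_i+b-s).$$
Until Section 5 the bias $b$ is known, and by symmetry we take $b\ge0$.

**Informed bettor.** The type-$i$ informed bettor knows that $H_i$ holds. After seeing $s_t$, he chooses $a_t\in\{-1,0,+1\}$, possibly at random. If $a_t\ne0$, then $d_t=a_t$. If $a_t=0$, he waits and a myopic bettor bets. His expected profit is
$$V_i=\mathbb E\sum_{t=1}^T g_t,\qquad g_t=a_tx_i(s_t)-\gamma|a_t|.$$
A bet is *losing* if $g_t<0$, and is a *bluff* if $a_tx_i(s_t)<0$. Every bluff is losing.

**Policies and best responses.** The market maker commits to a deterministic policy that maps past bets to lines. She never observes $a_t$. A best response is a strategy that maximizes $V_i$. It exists by backward induction, and it has $V_i\ge0$.

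### 2.3. Market Maker's Decision Problem

A myopic bet earns the market maker $r_i(s)=\gamma-x_i(s)y_i(s)$. Under Assumption 1 below, this function has the unique maximizer
$$s_i^*=m_i+b/2,\qquad\text{with}\qquad r^*:=r_i(s_i^*)=\gamma+\mu^2,\quad \mu:=\chi(b/2).$$
To see this, note that $\chi(z)\chi(b-z)$ is negative outside $[0,b]$ and that $\log\chi$ is strictly concave on $(0,\infty)$. At $s_i^*$ we have $x_i=-\mu$ and $y_i=\mu$. Thus the informed bettor can profit at this line exactly when $b>2w$.

The regret under $H_i$ is $\Delta_i=Tr^*-\mathbb E\sum_t(\gamma-d_tx_i(s_t))$. Separating the two kinds of bets gives
$$\Delta_i=V_i+r^*\,\mathbb E\sum_t|a_t|+\mathbb E\sum_t\mathbb I\{a_t=0\}\big(r^*-r_i(s_t)\big).\tag{2.1}$$
The optimal regret $\Delta^*(T)$ is the infimum over policies of the largest regret over hypotheses and best responses. Our lower bounds hold however the informed bettor breaks ties.

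### 2.4. Assumptions and Discussions

ASSUMPTION 1. *The density of $\epsilon$ is positive, symmetric and nonincreasing on $[0,\infty)$. For each $i$, the points $m_i\pm w$ and $s_i^*$ lie in the interior of $\mathcal S$.*

Consequently $\bar x_i:=\max_{\mathcal S}|x_i|$ satisfies $\max\{\gamma,\mu\}<\bar x_i<1$. There is also $\underline p>0$ such that, at every line, a myopic bettor takes each side with probability at least $\underline p$.

Apart from the bias and the shape of the density, we depart from BFKS by letting both players know $T$. Their infinite-horizon criterion ranks unbounded profits by long-run averages, so it cannot distinguish incentives of order $\sqrt T$.

## 3. Failure of Bluff-Proof Policies

### 3.1. Performance of Bluff-Proof Policies

For $b>2w$, define
$$\sigma=(\mu-\gamma)\sqrt{\frac{1-\mu}{1+\mu}},\qquad q=\sigma\,\mathbb E|\mathcal N|,$$
$$K_i=q\left(\frac{r^*}{\bar x_i-\gamma}+\frac{r^*}{\bar x_i+\gamma}\right),\qquad K_i'=q\left(\frac{r^*}{\bar x_i-\gamma}+1\right).$$
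Since $r^*<\bar x_i+\gamma$, we have $K_i<K_i'$. The following result is proved in Appendix A.

THEOREM 1. *Let $b>2w$ and fix $i$. For each $T$, take any policy and any best response of type $i$, and let $B$ be the expected number of bluffs.*

(T1:1) *(square-root regret)* $\Delta_i\ge(K_i-o(1))\sqrt T$.

(T1:2) *(optimal policies induce bluffing) If $\Delta_i=(K_i+o(1))\sqrt T$, then $B=\big(\frac{q}{\bar x_i+\gamma}+o(1)\big)\sqrt T$.*

(T1:3) *(cost of bluff-proofing) If $B=o(\sqrt T)$, then $\Delta_i\ge(K_i'-o(1))\sqrt T$.*

(T1:4) *(cost of excluding losing bets) If he almost surely places no losing bet, then $\Delta_i=\Omega(\sqrt{T\log T})$.*

Under the inertial policy of BFKS, the informed bettor places only profitable bets. By (T1:4), no policy that retains this property can have regret $O(\sqrt T)$ once $b>2w$. The theorem involves a single hypothesis, so it also applies to a market maker who knows the median.

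### 3.2. On the Role of Losing Bets (Theorem 1)

The informed bettor passes up a profitable negative bet only if negative bets lower his future profit. Bets are anonymous, so the crowd's bets must move his future profit too. It therefore fluctuates with variance at least $\sigma^2$ per period at the shaded line.

His future profit can never be negative, because he can leave. The market maker must either grant him a large initial rent or have him replenish it through losing bets. A bluff at an extreme line is the largest deposit that a single bet can make, so it displaces the fewest myopic bettors.

## 4. Deterring the Informed Bettor with a Margin Policy

### 4.1. Preliminaries

**The profit from a disguise.** Let $\Pi_i(s,u)$ be the largest one-period profit that type $i$ can earn at line $s$ while giving the observed bet mean $u\in[-1,1]$. If he waits with probability $p$, he earns $ux_i(s)-\gamma+p\,r_i(s)$. Maximizing over feasible $p$ gives
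$$\Pi_i(s,u)=ux_i(s)-\gamma+r_i(s)^+\min\left\{\frac{1+u}{1+y_i(s)},\frac{1-u}{1-y_i(s)}\right\}.\tag{4.1}$$
Thus $\Pi_i$ is continuous. As a function of $u$, it is the minimum of two affine functions with bounded coefficients.

At the two extreme values of $p$, he either takes every bet or bets on one side only. Hence $\Pi_i(s,y_i(s))=(x_i(s)y_i(s)-\gamma)^+$, and for $u\neq y_i(s)$,
$$\Pi_i(s,u)\ \text{ has the sign of }\ \max\{ux_i(s),\ \operatorname{sgn}(u-y_i(s))\,x_i(s)\}-\gamma.\tag{4.2}$$

**The critical bias.** Let $\bar b$ be the largest $b\ge0$ such that
$$b\le2(\delta+w)\qquad\text{and}\qquad\chi(\delta-w)\,\chi(b-w)\le\gamma.\tag{4.3}$$
Then $\bar b>2w$, and both inequalities are strict for $0\le b<\bar b$.

LEMMA 1. *(safe policy) If $0\le b<\bar b$, there are a policy and a constant $C_0$ such that neither type can earn more than $C_0$ in expectation over any number of periods.*

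**Definition of the margin policy.** For constants $\lambda,C_1>0$, set
$$\beta=\frac{(\mu-\gamma)^+}{1+\mu}+\frac1T,\qquad L=\frac2\lambda\log T,\qquad D=C_1\log T.$$
In period 1, quote any line. Read a positive bet as the report $i=1$ and a negative bet as $i=0$. Set the account $A$, the tally $Z$ and the counter $n$ to zero. In each later period, with $h$ periods left including the current one, apply the first rule that fits.

1. *Settlement.* If $h(\bar x_i-\gamma)\le A+D+3$, quote a line with $|x_i|=\gamma+(A+D)/h$ in all $h$ remaining periods.
2. *Margin call.* If $A<0$, quote a line $s$ with $|x_i(s)|=\bar x_i$. If $d_tx_i(s)<0$, add $\bar x_i+\gamma$ to $A$. Otherwise declare default.
3. *Open period.* Quote $s_i^*$. Add $1$ to $n$, add $d_t-\mu$ to $Z$, and add $\beta(d_t-\mu)$ to $A$. If now $|Z|>L+\lambda n$, declare default.

After a default, use the safe policy for all remaining periods.

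### 4.2. Performance of the Margin Policy

Call the informed bettor *obedient* if he reports his type, waits in open periods, bluffs at margin calls, takes every settlement bet on the profitable side, and waits after a default. Lemma 1 and the next theorem are proved in Appendix B.

THEOREM 2. *Let $0\le b<\bar b$. For suitable $\lambda,C_1$ and all large $T$, the margin policy has the following properties under each $H_i$ and every best response.*

(T2:1) *(best response) With probability $1-O(T^{-2})$, the informed bettor is obedient and no default occurs. His expected profit is $O(\log T)$.*

(T2:2) *(small bias) If $b\le2w$, then $\Delta_i=O(\log T)$.*

(T2:3) *(moderate bias) If $b>2w$, then $\Delta_i=(K_i+o(1))\sqrt T$.*

The account charges him slightly more for an open bet than the bet is worth, and the bonus $D$ makes him prefer meeting a margin call to defaulting. The market maker therefore quotes $s_i^*$ in all but $O(\sqrt T)$ periods in expectation. Almost none of her regret is paid to him. It comes from the myopic bets that his deposits and withdrawals displace.

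## 5. Generalized Analysis of Biased Markets

### 5.1. Unknown Median and Unknown Bias

Now let the hypotheses be finitely many distinct pairs $(m_i,b_i)$, $i\in\mathcal I$, with $b_i\in\mathbb R$. Define $y_i$, $s_i^*$, $r_i^*$ and $\Pi_i$ using $b_i$, and retain Assumption 1.

A *menu* assigns to each $i$ a probability measure $\nu_i$ on pairs $(s,a)\in\mathcal S\times\{-1,0,1\}$. Let $u_i(s,a)=a+(1-|a|)y_i(s)$ be the mean bet, and put
$$R_i=\int\big(\gamma-x_i(s)u_i(s,a)\big)\,d\nu_i,\qquad U_{ji}=\int\Pi_j\big(s,u_i(s,a)\big)\,d\nu_i.$$
Here $R_i$ is the market maker's profit rate, and $U_{ji}$ is the rate that type $j$ earns by imitating type $i$. For a probability vector $p$ on $\mathcal I$, let
$$v(p)=\min_{s\in\mathcal S}\ \max_{u\in[-1,1]}\ \sum_jp_j\Pi_j(s,u).$$
A menu is *feasible* if
$$U_{jj}\ge U_{ji}\ \text{ for all } i,j,\qquad\text{and}\qquad\sum_jp_jU_{jj}\ge v(p)\ \text{ for all }p.\tag{5.1}$$
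Let $\rho$ be the minimum of $\max_i(r_i^*-R_i)$ over feasible menus. This is a linear program over measures.

THEOREM 3. $\rho T\le\Delta^*(T)\le\rho T+O(\sqrt T)$.

COROLLARY 1. *We have $\rho=0$ if and only if $\Pi_j(s_i^*,y_i(s_i^*))\le0$ for all $i,j$ and $v(p)\le0$ for all $p$. Otherwise $\rho>0$.*

Theorem 3 is proved in Appendix C, and the other results of this section in Appendix D.

### 5.2. The Three Regimes

THEOREM 4. *Consider two medians and a known bias $b\ge0$.*

(T4:1) *If $b\le2w$, then $\Delta^*(T)=O(\log T)$.*

(T4:2) *If $2w<b<\bar b$, then $\Delta^*(T)=(\max_iK_i+o(1))\sqrt T$. If $b=\bar b$, then $\Delta^*(T)=\Theta(\sqrt T)$.*

(T4:3) *If $b>\bar b$, then $\Delta^*(T)=\rho T+O(\sqrt T)$ with $\rho>0$.*

Each inequality in (4.3) rules out one disguise. If the first fails, type 1 can claim that the median is low, and the negative bets he needs to support the claim are profitable. If the second fails, any line that leaves type 0 with nothing lets type 1 profit by taking every bet and imitating the lopsided crowd of $H_0$.

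The linear regret is not an artifact of the benchmark. With a single hypothesis, Corollary 1 gives $\rho=0$, so a clairvoyant who faces the informed bettor loses only $O(\sqrt T)$.

For a sense of scale, take $c=1/11$, normal noise with standard deviation $13.86$ points, and $\delta=7$. Then $2w\approx1.66$ and $\bar b\approx3.25$ points. For $b=3$ and a wide interval $\mathcal S$, the ratio $K_i'/K_i$ is about $9.6$.

### 5.3. Learning the Bias from the Informed Bettor

The crowd's bets alone cannot reveal whether the crowd is right. The informed bettor can be induced to reveal it.

COROLLARY 2. *Let the hypotheses be $(m_0,b)$ and $(m_0+b,0)$, with $b>0$. Without the informed bettor, every policy has worst-case regret $\Omega(T)$. With him, $\Delta^*(T)=O(\sqrt T)$ if $\chi(b-w)^2\le\gamma$, and $\Delta^*(T)=\Theta(T)$ otherwise.*

## 6. Concluding Remarks

A committed market maker can shade her line past the informed bettor's break-even point. Up to the critical bias $\bar b$, she can do so without knowing the median. Doing it optimally requires her to use his bluffs as deposits.

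These results are asymptotic and assume one informed bettor who optimizes exactly. We do not claim that the bounds in (T1:3), (T1:4) and (T4:1) are tight. It remains open whether $K_i$ can be attained without knowing $T$, and how the thresholds change when several informed bettors compete.

## Appendix A: On the Failure of Bluff-Proof Policies (Theorem 1)

We use the following case of the martingale invariance principle (see Helland 1982). Let $M$ be a martingale with $M_0=0$, increments bounded by $C$, and predictable quadratic variation $\langle M\rangle_t\to\infty$. Let $\tau(z)=\min\{t:\langle M\rangle_t\ge z\}$. As $z\to\infty$, the process $(M_{\tau(zu)}/\sqrt z)_{0\le u\le1}$ converges weakly to standard Brownian motion. This remains true if $M$ varies with $z$ while $C$ is fixed, so the convergence is uniform over such martingales.

We drop the index $i$. We may assume $\Delta\le T^{3/4}$, since otherwise there is nothing to prove.

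**Step 1: a martingale.** Let $J_t\ge0$ be the informed bettor's optimal continuation profit given the bets before period $t$. Thus $J_1=V$. Define
$$M_t=\sum_{k\le t}g_k+J_{t+1}-J_1.$$
A best response almost surely attains the maximum in the Bellman equation. Hence $M_t=M_{t-1}$ when he bets. When he waits,
$$M_t-M_{t-1}=\beta_t\,(d_t-y(s_t)),$$
where $2\beta_t$ is the value of $J_{t+1}$ after a positive bet minus its value after a negative bet. Neither bet is then better than waiting, so
$$\frac{-x(s_t)-\gamma}{1+y(s_t)}\le\beta_t\le\frac{\gamma-x(s_t)}{1-y(s_t)}.\tag{A.1}$$
Thus $M$ is a martingale with bounded increments, in the filtration that reveals $a_{t+1}$ at time $t$. Extend it beyond $T$ by independent fair $\pm1$ steps. Since $J_{t+1}\ge0$,
$$\max_{0\le t\le T}(-M_t)\le V+\sum_{t\le T}g_t^-\quad\text{almost surely.}\tag{A.2}$$

**Step 2: its variance.** Fix $\varepsilon\in(0,1)$. In a waiting period, the conditional variance of the increment is $\beta_t^2(1-y(s_t)^2)$. By (A.1) and continuity, this is at least $(1-\varepsilon/2)\sigma^2$ when $s_t$ lies in a small neighborhood of $s^*$.

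By (2.1) and the uniqueness of $s^*$, the expected number of all other periods is at most $C_\varepsilon\Delta$. If $\langle M\rangle_T\le(1-\varepsilon)\sigma^2T$, there are at least $\varepsilon T/2$ of them. Markov's inequality gives
$$\mathbb P\big(\langle M\rangle_T\le(1-\varepsilon)\sigma^2T\big)=O(T^{-1/4}).\tag{A.3}$$

Let $Q=\mathbb E\max_{0\le t\le T}(-M_t)$ and $z=(1-\varepsilon)\sigma^2T$. For every $a>0$,
$$\frac{Q}{\sqrt z}\ge\mathbb E\min\Big\{a,\max_{t\le\tau(z)}\frac{-M_t}{\sqrt z}\Big\}-a\,\mathbb P(\tau(z)>T).$$
By (A.3), the invariance principle and the reflection principle, the lower limit of the right side is at least $\mathbb E\min\{a,|\mathcal N|\}$. Letting $a\to\infty$ and $\varepsilon\to0$ yields $Q\ge(q-o(1))\sqrt T$.

**Step 3: counting bets.** Let $\Lambda=\mathbb E\sum_tg_t^-$. By (A.2), $V+\Lambda\ge Q$. His profitable bets earn $V+\Lambda$ in expectation and at most $\bar x-\gamma$ each. Their expected number is therefore at least $Q/(\bar x-\gamma)$.

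Let $N$ be the expected number of losing bets that are not bluffs. Each loses at most $\gamma\le r^*$, and a bluff loses at most $\bar x+\gamma$. Hence $V+r^*N\ge(Q-(\bar x+\gamma)B)^+$. Substituting in (2.1),
$$\Delta\ge\frac{r^*q\sqrt T}{\bar x-\gamma}+r^*B+\big(q\sqrt T-(\bar x+\gamma)B\big)^+-o(\sqrt T).$$
As a function of $B$, the main term has slope $r^*-\bar x-\gamma<0$ up to $B=q\sqrt T/(\bar x+\gamma)$, and slope $r^*>0$ afterward. Its minimum is $K\sqrt T$, and its value at $B=0$ is $K'\sqrt T$. This proves (T1:1)–(T1:3).

**Step 4: no losing bets.** Let $k=\lfloor(\log T)/10\rfloor$ and $z=\sigma^2T/(4k)$. Form $k$ consecutive blocks of periods, each ending as soon as it has accumulated quadratic variation $z$.

We have $\mathbb P(\mathcal N\le-1)>e^{-2}$. By the invariance principle, for large $T$ the martingale falls by at least $\sqrt z$ in each block with conditional probability at least $e^{-2}$. It does so in all $k$ blocks with probability at least $T^{-1/5}$.

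The blocks have total quadratic variation at most $k(z+C)\le\sigma^2T/2$. By (A.3), they end by time $T$ except with probability $O(T^{-1/4})$. So $\max_{t\le T}(-M_t)\ge k\sqrt z$ with positive probability. If there are no losing bets, (A.2) gives
$$\Delta\ge V\ge k\sqrt z=\tfrac\sigma2\sqrt{kT},$$
which proves (T1:4). ∎

## Appendix B: Performance Analysis of the Margin Policy (Theorem 2)

### B.1. Proof of Lemma 1

If $\delta\le2w$, always quote $(m_0+m_1)/2$, where no bet is profitable.

Otherwise let $I=[m_0+w,m_1-w]$. Since (4.3) is strict, we can choose $u>0$ with $\chi(b-w)<u<\chi(b+w)$ and $u\chi(\delta-w)<\gamma$. Put $\alpha_1=1$ and $\alpha_0=-1$. On $I$,
$$\alpha_jx_j\ge\gamma,\qquad y_0<u<y_1,\qquad ux_j<\gamma.$$
For $\kappa>0$, define
$$\phi_j(s)=(1+\kappa)\frac{\alpha_jx_j(s)-\gamma}{\alpha_j-u},$$
so that $\phi_0\le0\le\phi_1$ on $I$.

Consider the quantity $\mathbb E[\phi_j(s)(d-u)]-g$, where $d$ is the observed bet and $g$ is type $j$'s one-period profit.

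- If he bets $\alpha_j$, it equals $\kappa(\alpha_jx_j-\gamma)$.
- If he waits, it equals $\phi_j\,(y_j-u)$.
- If he bets $-\alpha_j$, it tends uniformly to $2(\gamma-ux_j)/(1-\alpha_ju)>0$ as $\kappa\to0$.

Fix a small $\kappa$. In each case the quantity is at least a positive constant times $|\phi_j|$. Hence it is at least $4\eta\phi_j^2$ for some $\eta>0$ with $4\eta|\phi_j|\le1$ on $I$.

Start with weights $W_0=W_1=1$. In each period, quote $s\in I$ such that $W_0\phi_0(s)+W_1\phi_1(s)=0$. Such a line exists because this sum is positive at the left end of $I$ and negative at the right end. Then multiply each $W_j$ by $1+\eta\phi_j(s)(d-u)$.

The weights stay positive, and their sum stays equal to $2$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, the conditional mean increment of $\log W_j$ under $H_j$ is at least $\eta g$. Thus type $j$ earns at most $C_0=(\log2)/\eta$. ∎

### B.2. Proof of Theorem 2

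Throughout, $T$ is large and $i$ is the report.

**Step 1: the policy is well defined.** We have $\beta(1+\mu)<\bar x_i<1$, so $A>-1$ always. The account rises by at most $2$ per period. Hence $h(\bar x_i-\gamma)-A-D$ falls by less than $3$ per period. It exceeds $3$ in period 2 and is below $3$ when $h=1$. Unless there is a default, settlement therefore begins, and at that time
$$0<A+D<h(\bar x_i-\gamma)\le A+D+3.\tag{B.1}$$
The settlement line exists by continuity. Settlement is worth exactly $A+D$ to type $i$, and taking every bet in it is strictly optimal.

Let $k$ count the margin calls met, and let $Z_n$ be the tally after $n$ open periods, with $Z_0=0$. The account was negative just before the last call, so
$$A=\beta Z_n+(\bar x_i+\gamma)k,\qquad(\bar x_i+\gamma)k\le\beta\max_{n'\le n}(-Z_{n'})+2.\tag{B.2}$$

**Step 2: behavior after a true report.** Let $Y$ equal $A+D$ plus the sum of the $g_t$ from period 2 onward, stopped at default or at the start of settlement. Initially $Y=D$.

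In an open period, waiting leaves the conditional mean of $Y$ unchanged. A negative bet changes $Y$ by $\mu-\gamma-\beta(1+\mu)\le-1/T$. A positive bet changes it by $-\mu-\gamma+\beta(1-\mu)\le-1/T$.

At a margin call, bluffing leaves $Y$ unchanged. Any other action raises $Y$ by at most $2$ and causes default with probability at least $\underline p$. If $P$ is the probability of default, the expected number of such actions is thus at most $P/\underline p$.

Upon settlement, his total profit is at most $Y$. Upon default, its conditional mean is at most $Y-(D-1-C_0)$, by Lemma 1. If $N$ is his expected number of bets in open periods, he therefore earns at most
$$D-\frac NT+\frac{2P}{\underline p}-(D-1-C_0)P\le D-\frac NT-P.\tag{B.3}$$

Under obedience, $\exp(\pm2\lambda Z_n-2\lambda^2n)$ are supermartingales by Hoeffding's lemma. By the maximal inequality, default then has probability at most $2e^{-2\lambda L}=2T^{-4}$. Since $A+D\le3T$, obedience earns at least $D-6T^{-3}$.

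Comparing with (B.3), a best response has $P\le6T^{-3}$ and $N\le6T^{-2}$. After a true report, it is therefore obedient and avoids default with probability $1-O(T^{-2})$.

**Step 3: a false report does not pay.** Let the true type be $j\ne i$. We first use (4.2) to check that $\Pi_j(s_i^*,\mu)<0$.

- If $j=0$, then $x_0(s_1^*)<0$ and $y_0(s_1^*)<\mu$, which suffices.
- If $j=1$, then $y_1(s_0^*)>\mu$ and $x_1(s_0^*)=\chi(\delta-b/2)>-\gamma$ by (4.3). It remains to show $\mu x_1(s_0^*)<\gamma$. This is clear if $b\le2w$ or $x_1(s_0^*)\le0$. Otherwise $\mu x_1(s_0^*)<\chi(b-w)\chi(\delta-w)<\gamma$.

Choose $\theta>0$ with $\Pi_j(s_i^*,\mu)\le-\theta$ in both cases. Let $n$ be the final number of open periods. Bounding the concave function $\Pi_j(s_i^*,\cdot)$ by a tangent at $\mu$ shows that his expected profit in open periods is at most $\mathbb E[-\theta n+C|Z_n|]$.

The default rule keeps $|Z|\le L+\lambda n+2$ throughout. By (B.1) and (B.2), we have $k\le C(L+\lambda n)$, and settlement has length $h\le C(L+\lambda n+D)$. No period pays more than $1$. His continuation profit is consequently at most
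$$\mathbb E\big[-\theta n+C_2(L+\lambda n)+C_2D\,\mathbb I\{\text{settlement}\}\big],$$
where $C_2$ does not depend on $\lambda$ or $C_1$.

Choose $\lambda=\theta/(2C_2)$, and choose $C_1$ so that $D=2C_2L$. If settlement occurs, then $T-1=n+k+h$, which forces $n=\Omega(T)$ and hence $\theta n/2\ge C_2D$. So a false report is worth at most $C_2L=D/2$, while a true one is worth at least $D-1$.

In period 1, every action other than the truthful bet produces a false report with probability at least $\underline p$. One-period profits differ by less than $3$, so he reports truthfully. Together with Step 2, this proves (T2:1).

**Step 4: regret.** By Step 2, the regret under a best response is within $O(1/T)$ of the regret under obedience. Under obedience, put $h=0$ if there is a default. Then (2.1) gives
$$\Delta_i\le r^*\,\mathbb E[k+h]+O(\log T).$$
Optional stopping gives $\mathbb EZ_n=0$, so $\mathbb EA=(\bar x_i+\gamma)\mathbb Ek$. By (B.1) and (B.2),
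$$\Delta_i\le\left(\frac{r^*}{\bar x_i+\gamma}+\frac{r^*}{\bar x_i-\gamma}\right)\beta\,\mathbb E\max_{n\le T}(-Z_n)+O(\log T).$$
Here $Z$ is extended to a centered random walk of length $T$, with step variance $1-\mu^2$.

By Donsker's theorem and Doob's $L^2$ inequality, the expected maximum is $(\mathbb E|\mathcal N|+o(1))\sqrt{(1-\mu^2)T}$. If $b\le2w$, then $\beta=1/T$, and (T2:2) follows. If $b>2w$, the bound is $(K_i+o(1))\sqrt T$, and (T1:1) gives the reverse inequality. ∎

## Appendix C: Analysis of the General Model (Theorem 3)

### C.1. Lower Bound

Fix a policy and a best response for each type. Let $\nu_i$ be the expected empirical distribution of $(s_t,a_t)$ under $H_i$. Then $\Delta_i=T(r_i^*-R_i)$ and $V_i\le TU_{ii}$.

Type $j$ can privately simulate the strategy of type $i$. Whenever the simulated action is $a$, he uses the mixed action that attains $\Pi_j(s_t,u_i(s_t,a))$. The law of a bet is determined by its mean, so the simulated actions and observed bets have the same joint law as under $H_i$. Hence $V_j\ge TU_{ji}$.

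Given $p$, let $u(s)$ maximize $\sum_jp_j\Pi_j(s,u)$. Suppose that each type $j$ uses the mixed action attaining $\Pi_j(s_t,u(s_t))$. All types then generate the same law of bets, so $\sum_jp_jV_j\ge Tv(p)$.

The menu is therefore feasible, and $\max_i\Delta_i\ge\rho T$. Feasible menus form a nonempty weakly compact set, so the minimum defining $\rho$ is attained.

### C.2. Auxiliary Lemmas

LEMMA C.1. *If a vector $\bar U$ satisfies $p\cdot\bar U\ge v(p)$ for all $p$, some policy holds every type $j$ to expected profit at most $n\bar U_j+C\sqrt n$ over $n$ periods, for every $n$.*

*Proof.* Given $p$, choose $s$ attaining $v(p)$. Each $\Pi_j(s,\cdot)$ is the minimum over convex combinations of the two affine functions in (4.1). By the minimax theorem, there are affine functions $\ell_j\ge\Pi_j(s,\cdot)$, with bounded coefficients, such that $\sum_jp_j\ell_j(\pm1)\le v(p)$.

Let $S_j$ be the running sum of $\ell_j(d_t)-\bar U_j$. In each period, use the line and functions associated with $p\propto S^+$, taking any $p$ if $S^+=0$. The increment of $S$ has nonpositive inner product with $S^+$. Thus $\|S^+\|^2$ grows by at most $C$ per period, and $S_j\le C\sqrt n$. Finally, type $j$ earns at most $\mathbb E\sum_t\ell_j(d_t)$. ∎

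LEMMA C.2. *There are a finitely supported menu $\nu^0$ and $\theta>0$ such that $U^0_{jj}\ge U^0_{ji}+\theta$ for $i\ne j$, and $\sum_jp_jU^0_{jj}\ge v(p)+\theta$ for all $p$.*

*Proof.* We mix three menus.

In the first, each type places his most profitable bet. Then $U_{jj}=\bar x_j-\gamma=\max\Pi_j$, so $U_{jj}\ge U_{ji}$. Quoting $m_k$, where $p_k$ is the largest weight, shows that $v(p)\le\sum_{j\ne k}p_j(\bar x_j-\gamma)$. The second constraint in (5.1) thus has slack bounded away from zero.

In the second, the line is uniform on the points $(m_k+m_l)/2$ with $k,l\in\mathcal I$, and type $i$ bets $+1$ if $x_i(s)\ge0$ and $-1$ otherwise. Then $U_{jj}\ge U_{ji}$, strictly if $m_i\ne m_j$.

In the third, type $i$ waits at $m_i$. If $m_i=m_j$ and $i\ne j$, then $b_i\ne b_j$, and (4.2) gives $U_{jj}=0>U_{ji}$.

The weights $1-\varepsilon-\varepsilon^2$, $\varepsilon$ and $\varepsilon^2$ give the required menu for small $\varepsilon$. ∎

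### C.3. Upper Bound

**Step 1: the policy.** Take a menu $\nu$ attaining $\rho$. By Carathéodory's theorem, we may assume that it has finite support. Let $T_0=O(\sqrt T)$ be an integer chosen below.

The first $\lceil\log_2|\mathcal I|\rceil$ bets, at any line, encode a report $i$. An unused code is a default. The market maker then schedules the atoms $(s,a)$ of $\nu_i$ until period $T-T_0$, and the atoms of $\nu_i^0$ afterward. In each period she quotes the line of the scheduled atom. Within each segment she always schedules the atom furthest behind its proportional share, so all counts stay within $O(1)$ of their shares.

For each atom of each segment, she keeps a tally $Z$, the sum of $d_t-u_i(s,a)$ over the periods assigned to that atom. She declares default if some tally exceeds $\sqrt T$ in absolute value. After a default, she applies Lemma C.1 with $\bar U_j=U_{jj}$ until period $T-T_0$, and with $\bar U_j=U^0_{jj}-\theta$ afterward.

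**Step 2: continuation values.** Fix the true type $j$. Call a history *good* if its reporting bets agree with the code of $j$ and it contains no default. For $t\le T-T_0+1$, let
$$G_t=(T-T_0-t+1)U_{jj}+T_0U^0_{jj}.$$
We claim that his optimal continuation profit satisfies
$$J_t\ge G_t-C_3\sqrt T\ \text{ at good histories},\qquad J_t\le G_t-\theta T_0+C_3\sqrt T\ \text{ at all others},\tag{C.1}$$
where $C_3$ does not depend on $T_0$.

For the second inequality, suppose that the report is $i\neq j$. For each atom, bound $\Pi_j(s,\cdot)$ by a tangent at $u_i(s,a)$. Each tally changes by at most $2\sqrt T+2$ up to default. Thus, apart from a total error $C\sqrt T$, he earns at most $U_{ji}\le U_{jj}$ per period in the first segment and $U^0_{ji}\le U^0_{jj}-\theta$ in the second. After a default, whatever the report, Lemma C.1 gives the same two upper rates and the same order of error.

For the first inequality, let him complete the true report and then use the mixed action attaining $\Pi_j(s,u_j(s,a))$ at each atom. There is one exception: if $a=0$ and the atom's tally has $|Z|>\sqrt T-2$, he places the correcting bet $-\operatorname{sgn}Z$. This strategy never causes default.

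An ordinary period raises $Z^2$ by at most $1$ in conditional mean, while a correction lowers it by at least $\underline p\sqrt T$ for large $T$. Since $0\le Z^2\le T$, the expected number of corrections is $O(\sqrt T)$. Each costs at most $3$, which proves (C.1).

**Step 3: best responses stay good.** Take $T_0=\lceil3C_3\sqrt T/\theta\rceil$. By (C.1), a good history is worth at least $C_3\sqrt T$ more than a history of the same length that is not good.

From a good history, at least one bet leads to another good history. If only one does, every action other than placing that bet leaves the good histories with probability at least $\underline p$. Such an action is strictly suboptimal for large $T$.

Every best response therefore keeps the history good through period $T-T_0$. The bounds on the tallies and counts show that the market maker earns $TR_j-O(\sqrt T)$ in the first segment. The other $O(\sqrt T)$ periods cost her at most $O(\sqrt T)$. Hence $\Delta_j\le\rho T+O(\sqrt T)$. ∎

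## Appendix D: On the Thresholds (Theorem 4 and Corollaries 1 and 2)

**Proof of Corollary 1.** By (4.1),
$$R_i+U_{ii}=\int\mathbb I\{a=0\}\,r_i(s)^+\,d\nu_i\le r_i^*,$$
with equality only for the point mass at $(s_i^*,0)$. A feasible menu has $U_{ii}\ge0$, because $v(p)\ge0$ when $p$ is concentrated on $i$. Thus $\rho\ge0$, with equality exactly when the menu of these point masses is feasible. That menu has $U_{ii}=0$, so (5.1) reduces to the stated conditions. ∎

LEMMA D.1. *Consider two hypotheses with $m_1-m_0=\delta>0$ and $b_0\ge0$. If $\chi(\delta-w)\chi(b_0-w)>\gamma$, then $\rho>0$.*

*Proof.* Both factors are at least $-\gamma$, so both must be positive. Choose $w'>w$ such that $\chi(\delta-w')$ and $\chi(b_0-w')$ are still positive and their product exceeds $\gamma$.

If $s\le m_0+w'$, take $u=y_0(s)$. Then $\Pi_0(s,u)\ge0$ and
$$\Pi_1(s,u)\ge\chi(\delta-w')\chi(b_0-w')-\gamma>0.$$
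If $s>m_0+w'$, take $u=-1$. Then $\Pi_0(s,u)\ge\chi(w')-\gamma>0$ and $\Pi_1(s,u)\ge-2$. Hence $v(p)>0$ for small $p_1>0$, and Corollary 1 applies. ∎

**Proof of Theorem 4.** For $b<\bar b$, the claims follow from Theorems 1 and 2. In that range, Theorem 3 shows that $\rho=0$. The conditions of Corollary 1 are closed in $b$, so $\rho=0$ at $b=\bar b$ as well. Theorems 1 and 3 then give $\Delta^*(T)=\Theta(\sqrt T)$ there.

If $b>\bar b$, one inequality in (4.3) fails. If it is the second, Lemma D.1 gives $\rho>0$. If it is the first, then $x_1(s_0^*)<-\gamma$ and $y_1(s_0^*)>\mu$. By (4.2), $\Pi_1(s_0^*,\mu)>0$, so $\rho>0$ by Corollary 1. Theorem 3 completes the proof. ∎

**Proof of Corollary 2.** Here $y_0=y_1=x_1=:y$. Without the informed bettor, the lines have the same law under both hypotheses. Hence
$$\Delta_0+\Delta_1\ge T\min_s\sum_i\big(r_i^*-r_i(s)\big),$$
and the minimum is positive because $s_0^*\ne s_1^*$.

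Now let him be present. If $\chi(b-w)^2>\gamma$, apply Lemma D.1 with $\delta=b$. Otherwise we verify the conditions of Corollary 1. We have $\Pi_0(s_1^*,0)=0$. Since $b/2\le\max\{w,b-w\}$, we also have
$$\Pi_1(s_0^*,y(s_0^*))=(\chi(b/2)^2-\gamma)^+=0.$$

It remains to show that $v(p)\le0$. If $b\le2w$, quote $(m_0+m_1)/2$. Otherwise consider $I=[m_0+w,m_1-w]$. The function $p_0x_0+p_1x_1$ is at least $-\gamma$ at the left end of $I$ and at most $\gamma$ at the right end. So some $s\in I$ has $|p_0x_0(s)+p_1x_1(s)|\le\gamma$.

At this line, $\sum_jp_j\Pi_j(s,u)$ is nonpositive at $u=\pm1$. It vanishes at $u=y(s)$, because $x_j(s)y(s)\le\chi(b-w)^2\le\gamma$. By (4.1) it is affine between these points. Thus $v(p)\le0$, and Theorem 3 gives $\Delta^*(T)=O(\sqrt T)$. ∎
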